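# A Short Proof of a Lower Bound for Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_\rho$ be the regression function of an unknown probability measure $\rho$, to be estimated from $m$ samples under a prior $f_\rho\in\Theta$. DeVore, Kerkyacharian, Picard and Temlyakov bounded the error of every estimator from below, in probability and in expectation, in terms of the tight entropy of $\Theta$. Their proof uses Kullback-Leibler information and Birgé's form of the Fano inequality. We obtain both bounds, with the stated constants, from the pigeonhole principle and one application of Hölder's inequality with exponent three. The same argument replaces the square root of the packing number in the probability bound by the packing number itself.

## 1 Introduction

We shall be concerned with the limits on how accurately a function can be learned from random samples. Our purpose is to give an elementary proof of Theorem 3.1 of [3], which appears there under the heading "The main result". In this introduction we recall the setting, and then describe the proof and its relation to earlier work. No knowledge of information theory is needed.

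### 1.1 The learning problem

Let $X\subset\mathbb R^d$ be compact, $Y:=[-1,1]$ and $Z:=X\times Y$. A Borel probability measure $\rho$ on $Z$ has a marginal $\rho_X$ on $X$ and a *regression function*

$$f_\rho(x):=\int_Y y\,d\rho(y|x). \tag{1.1}$$

We observe a sample $\mathbf z=(z_1,\dots,z_m)$ with law $\rho^m$. An *estimator* is a measurable rule that assigns to $\mathbf z$ a function $f_{\mathbf z}$ on $X$. What we know about $\rho$ is that it belongs to $\mathcal M(\Theta):=\{\rho: f_\rho\in\Theta\}$ for a given set $\Theta$.

### 1.2 Measuring the error

The best performance attainable under this prior is described in probability by the *accuracy confidence function*

$$\mathbf{AC}_m(\Theta,\eta):=\inf_{f_{\mathbf z}}\ \sup_{\rho\in\mathcal M(\Theta)}\rho^m\{\mathbf z:\|f_\rho-f_{\mathbf z}\|_{L_2(X,\rho_X)}>\eta\}, \tag{1.2}$$

and in expectation by

$$e_m(\Theta):=\inf_{f_{\mathbf z}}\ \sup_{\rho\in\mathcal M(\Theta)}E_{\rho^m}\big(\|f_\rho-f_{\mathbf z}\|_{L_2(X,\rho_X)}\big). \tag{1.3}$$

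Theorem 3.1 of [3] bounds both quantities from below, and the lower bounds of that paper for Sobolev and Besov classes are derived from it. For later work on lower bounds in probability, see [4, 7, 8].

### 1.3 The results of this paper

Suppose that $\Theta$ contains functions $f_0,\dots,f_N$, bounded by $1/4$, whose mutual distances lie between $c_0\delta$ and $c_1\delta$. Let $p$ be the largest, over $i$, of the probability that an estimator misses $f_i$ by at least $c_0\delta/2$ when $f_i$ is the regression function. We shall prove

$$(1-p)^3\le (p/N)^2\,e^{4c_1^2m\delta^2}, \tag{1.4}$$

and read off both assertions of the theorem from this inequality.

The proof in [3] first estimates the Kullback-Leibler information between the measures involved. It then derives a version of Birgé's inequality [2] from a duality formula, a convexity argument and a Legendre transform, and finally inverts the resulting entropy expression. None of these steps is needed here. We compare only two measures, and the comparison amounts to expanding $(1+u)^3$.

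The two devices we use are known.

* The first is that the events on which the estimator is close to $f_1,\dots,f_N$ all lie in the event on which it misses $f_0$. This is used in Birgé's argument, as presented in Lemma 3.3 of [3], and by Tsybakov [9, Chapter 2].
* The second is to change measure by means of a moment of the likelihood ratio, that is, a Rényi divergence. This is used by Guntuboyina [6, Example II.8], Venkataramanan and Johnson [10] and Baraud [1]. It appears in exactly our Hölder form in Esposito [4, Remark 3.11]. A second moment version is in [9, Theorem 2.6].

The shortest related arguments known to us are those of Baraud [1] and of Gerchinovitz, Ménard and Stoltz [5]. Baraud bounds the average error. With third moments, his inequality and the computation in Lemma 2.2 below give $(1-p)^3\le (N+1)^{-2}e^{4c_1^2m\delta^2}$. This lacks the factor $p^2$ in (1.4) and becomes void for large $m$, so it does not give the exponential tail in the theorem. The inequalities of [5] can give such a tail, but they rest on the data processing inequality and the joint convexity of divergences, and further work is needed to reach the constants of [3] (see Remark 2.4).

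Our contribution is to combine the two devices directly, with the exponent three. This choice yields both bounds at once, with no separate treatment of small $N$. It also repairs a constant in the last step of the proof in [3] (see Remark 2.3).

## 2 Lower bounds

We fix a Borel probability measure $\mu$ on $X$ and a set $\Theta\subset L_2(X,\mu)$, and write $\|\cdot\|:=\|\cdot\|_{L_2(X,\mu)}$. We denote by $\mathcal M(\Theta,\mu)$ the set of $\rho\in\mathcal M(\Theta)$ with $\rho_X=\mu$. Estimators may depend on both $\Theta$ and $\mu$.

### 2.1 Tight entropy

Fix $0<c_0<c_1$. For $\delta>0$, we call $f_0,\dots,f_N\in\Theta$ a *tight $\delta$-net* if

$$c_0\delta\le\|f_i-f_j\|\le c_1\delta,\qquad i\ne j. \tag{2.1}$$

The *tight packing number* $\bar N(\delta)$ of [3] is the supremum of the $N$ for which such a net exists.

Let $\nu$ give mass $1/2$ to each of the points $y=\pm1$. When $|f_i|\le1$, we define

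$$d\rho_i(x,y):=(1+yf_i(x))\,d\nu(y)\,d\mu(x). \tag{2.2}$$

These are the measures (3.3) of [3]. Each $\rho_i$ is a probability measure with marginal $\mu$ and regression function $f_i$, so $\rho_i\in\mathcal M(\Theta,\mu)$.

### 2.2 The main result

**Theorem 2.1** *Let $\delta>0$ and $m,N\ge1$. Let $f_0,\dots,f_N$ be a tight $\delta$-net in $\Theta$ with $|f_i|\le1/4$ on $X$ for all $i$. Then for every estimator $f_{\mathbf z}$ there is an $i\in\{0,\dots,N\}$ such that*

$$\rho_i^m\{\mathbf z:\|f_{\mathbf z}-f_i\|\ge c_0\delta/2\}\ \ge\ \min\Big(\frac12,\ \frac{N}{\sqrt8}\,e^{-2c_1^2m\delta^2}\Big). \tag{2.3}$$

*If $\ln N\ge4c_1^2m\delta^2$, then for the same $i$,*

$$E_{\rho_i^m}(\|f_{\mathbf z}-f_i\|)\ge c_0\delta/4. \tag{2.4}$$

Taking $N=\bar N(\delta)$ gives Theorem 3.1 of [3] in full (if $\bar N(\delta)=0$ there is nothing to prove). Indeed, the probability bound (3.4) there is (2.3) with $e^{-3/e}\sqrt N$ in place of $N/\sqrt8$, and it is weaker because $e^{-3/e}=0.331\ldots<0.353\ldots=1/\sqrt8$. The expectation bound (3.5) there is (2.4), with $\delta$ written as $\delta^*$. In particular, the right side of (2.3) bounds $\mathbf{AC}_m(\Theta,\eta)$ from below for every $\eta<c_0\delta/2$, and (2.4) bounds $e_m(\Theta)$ from below.

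We begin by showing that an event which is likely for $\rho_j^m$ cannot be too unlikely for $\rho_0^m$.

**Lemma 2.2** *Under the assumptions of Theorem 2.1, for every $j\in\{1,\dots,N\}$ and every measurable $A\subset Z^m$,*

$$\rho_j^m(A)^3\le\rho_0^m(A)^2\,e^{4c_1^2m\delta^2}. \tag{2.5}$$

**Proof:** By (2.2), we have $d\rho_j=(1+u)\,d\rho_0$, where

$$u(x,y):=\frac{y\,(f_j(x)-f_0(x))}{1+yf_0(x)},\qquad |u|\le\frac{1/2}{3/4}=\frac23 .$$

Both measures have mass one, so $\int u\,d\rho_0=0$. Averaging over $y=\pm1$ gives

$$\int_Z u^2\,d\rho_0=\int_X\frac{(f_j-f_0)^2}{1-f_0^2}\,d\mu\le\frac{16}{15}\,c_1^2\delta^2. \tag{2.6}$$

Since $(1+u)^3=1+3u+(3+u)u^2$ and $\frac{11}{3}\cdot\frac{16}{15}<4$, it follows that

$$\int_Z(1+u)^3\,d\rho_0\le1+4c_1^2\delta^2\le e^{4c_1^2\delta^2}.$$

Hölder's inequality with exponents $3/2$ and $3$ now gives

$$\rho_j^m(A)^3=\Big(\int_A\prod_{k=1}^m(1+u(z_k))\,d\rho_0^m\Big)^3\le\rho_0^m(A)^2\Big(\int_Z(1+u)^3\,d\rho_0\Big)^m,$$

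and (2.5) follows. □

**Proof of Theorem 2.1:** Let

$$A_i:=\{\mathbf z:\|f_{\mathbf z}-f_i\|<c_0\delta/2\},\qquad p:=\max_{0\le i\le N}\rho_i^m(Z^m\setminus A_i).$$

By (2.1) and the triangle inequality, the $A_i$ are disjoint. Hence $\sum_{j=1}^N\rho_0^m(A_j)\le\rho_0^m(Z^m\setminus A_0)\le p$, and some $j\ge1$ has $\rho_0^m(A_j)\le p/N$. Since $\rho_j^m(A_j)\ge1-p$, Lemma 2.2 gives

$$(1-p)^3\le(p/N)^2\,e^{4c_1^2m\delta^2}.$$

Either $p\ge1/2$, or the left side exceeds $1/8$ and $p>Ne^{-2c_1^2m\delta^2}/\sqrt8$. This proves (2.3) for an index $i$ attaining $p$.

If $\ln N\ge4c_1^2m\delta^2$, then $N\ge2$, because $N$ is an integer with positive logarithm. Therefore

$$\frac{N}{\sqrt8}\,e^{-2c_1^2m\delta^2}\ge\sqrt{N/8}\ge\frac12 .$$

By (2.3), the error is at least $c_0\delta/2$ with probability at least $1/2$, which gives (2.4). □

### 2.3 Remarks on the constants

These remarks are not used in the proof. We write $t:=c_1^2m\delta^2$.

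**Remark 2.3** In [3], the expectation bound is deduced from the probability bound through the assertion (3.19) that $p\ge1/2$. At $\ln N=4t$, however, the probability bound of [3] gives only $p\ge e^{-3/e}$. That step therefore yields the constant $e^{-3/e}/2$ in place of $1/4$, which has no effect on the rates obtained there. Theorem 2.1 shows that the stated constant $1/4$ is correct.

**Remark 2.4** The exponent three is what makes a single inequality sufficient. With the Cauchy-Schwarz inequality and (2.6), the same proof gives $(1-p)^2\le(p/N)e^{16t/15}$. For $N=2$ and $4t=\ln2$ this allows $p=0.48$, so (2.4) would need a further argument. Similarly, Proposition 4 of [5], combined with the Kullback-Leibler estimate of [3], gives $(1-p)\ln(N/p)\le16t/15+\ln2$, and hence $p\ge\min(1/2,\,Ne^{-32t/15}/4)$. Thus a bound linear in $N$ can also be extracted from earlier work, but this one does not imply either assertion of [3] with its stated constants.
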